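# ON RECOVERING A PROGRAMMING PROBLEM WITH AN $L_p$ NORM FROM ITS OPTIMAL VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum of $f(x)+\|Sx\|_p$ under inequality constraints as a function of their right-hand side, assuming that the minimum is attained and that $p>1$ is irrational. For linear data, two problems of any sizes have locally the same value function, up to an affine term, exactly when the products $v_i(Sx)_i$ of their primal and dual solutions agree after an elementary reduction. There is a related criterion for polynomial data, up to an algebraic term. We deduce that for almost all polynomial data, with $S$ of size $k\times n$ and $k\geqq n\geqq2$, the optimal values on an arbitrarily small open set determine $S$, $f$ and the binding constraints, provided that on this set the value function is nowhere affine and $Sx\neq0$ at the optimum. Uniqueness is up to a linear change of variables and a signed permutation of rows, among polynomial problems of any degree whose matrix $S$ is no larger and has independent columns. When the degrees are bounded it extends to all but finitely many $p$.

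## Introduction

For a parameter $t$ in $R^d$ let $\varphi(t)$ denote the optimal value of

$$(P)\qquad \text{Minimize } f(x)+\|Sx\|_p \qquad\text{subject to } g(x)\geqq Bt .$$

Here $f$ and $g$ are polynomial maps from $R^n$ into $R$ and $R^m$, $S$ is a $k\times n$ matrix, $B$ is an $m\times d$ matrix and $p>1$. Mond and Schechter [13] gave optimality conditions and a dual for this problem. Their converse duality theorem recovers an optimal $x$ from a solution of the dual, the data being known. We ask what can be recovered from the optimal values alone, the data being unknown.

In the case $p=2$, treated by Mond [12], much is lost. Only $S'S$ enters the problem, and further information disappears when $x$ is eliminated. We show that for irrational $p$ the situation is quite different.

For linear data, Theorem 3.1 decides when two problems have the same value function up to an affine term. It needs no assumption of general position and no bound on the size of either problem. Theorem 3.2 does the same for polynomial data, up to an algebraic term. Theorem 4.2 then says that almost every polynomial problem with $B=I$ and $k\geqq n\geqq2$ is determined by a small piece of $\varphi$, provided that this piece is nowhere affine and $Sx\ne0$ there. The competing problems may have any degree, but their matrix $S$ must be no larger and have independent columns. For instance, for almost all strictly convex quadratics $f$, vectors $a$ and matrices $S$, the function of one variable

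$$\varphi(t)=\min\{f(x)+\|Sx\|_p \mid a'x\geqq t\},$$

on any interval where the constraint is binding, determines $n$, $k$, $f$, $a$ and $S$ in this sense. These are uniqueness theorems; we give no algorithm or error estimate. Rational exponents are discussed in Section 5.

When there is nothing to minimize the question is classical. By the theorem of Plotkin [15] and Rudin [17], if $p$ is not an even integer then the function $\|Sx\|_p$ on $R^n$ determines the nonzero rows of $S$ up to order, sign and the merging of proportional rows. With minimization, the nearest results we know concern electrical networks. They are the recovery of the conductors of a given critical circular planar graph [6, 10] and recent work on the incompressibility of three-terminal power-law networks [19]. In the present paper the matrices have no prescribed pattern, the data may be nonlinear, and $t$ may be a single number. Results of the same type in other subjects are those of Kalman on linear systems [11] and of Fefferman on neural networks [9].

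The method comes from Ax [2]. It has been applied to irrational powers in [3], and lately to critical points of Gaussian mixtures by Wang (see [14]) and in [1].

## 1. The independence theorem

We borrow one result, due to Ax [2], in the form given by Rosenlicht [16, Proposition 4].

THEOREM. *Let $K\subseteq F$ be fields of characteristic zero. Let $\gamma_1,\dots,\gamma_h\in K$ be linearly independent over $\mathbb Q$ and let $\eta_1,\dots,\eta_h$ be nonzero elements of $F$. If $\sum\gamma_jE\eta_j/\eta_j=0$ for every derivation $E$ of $F$ which vanishes on $K$, then each $\eta_j$ is algebraic over $K$.*

We also use two standard facts about the derivations which vanish on $K$. An element is algebraic over $K$ if and only if all of them annihilate it. The components of $z\in F^\nu$ are algebraically independent over $K$ if the vectors $Ez$ span $F^\nu$.

From now on $U$ is an open ball in $R^d$, and $F$ is the field of quotients of the complex valued real analytic functions on $U$. Derivations are understood to vanish on $\mathbb C$. They form a vector space over $F$ which contains the partial derivatives $\partial_j$ but is much larger than their span. In particular the rule $E(\xi^\alpha)=\alpha\xi^{\alpha-1}E\xi$ is not available for irrational $\alpha$.

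Derivations, quotients and scalar powers act on vectors componentwise. For an integer vector $e$ we write $z^e=\prod z_\mu^{e_\mu}$. The span of a set $\Theta$ over $F$ is $F\Theta$, and similarly for other fields. If $z\in F^\nu$ has nonzero components, put

$$R(z)=\{a\in F^\nu\mid a'(Ez/z)=0\text{ for every derivation }E\}.$$

The first lemma is essentially the argument of [2].

LEMMA 1.1. *Let $\Theta$ be a subspace of $\mathbb C^\nu$ and $\mathcal D$ a set of derivations with $\theta'(Dz/z)=0$ for all $\theta\in\Theta$, $D\in\mathcal D$. Let $\Lambda$ be the set of $e\in\mathbb Z^\nu$ with $e'(Dz/z)=0$ for all $D\in\mathcal D$. Then*

$$R(z)\cap F\Theta\subseteq F\Lambda .$$

PROOF. Let $V=R(z)\cap F\Theta$. Take $a\in V$, $D\in\mathcal D$ and any derivation $E$. Since $\Theta$ consists of constant vectors, $Da$ and $Ea$ lie in $F\Theta$. Hence

$$a'E(Dz/z)=E\big(a'(Dz/z)\big)-(Ea)'(Dz/z)=0 .$$

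Now $D(Ez/z)-E(Dz/z)=[D,E]z/z$, and $[D,E]$ is a derivation. Therefore

$$(Da)'(Ez/z)=-a'D(Ez/z)=-a'([D,E]z/z)=0,$$

so that $Da\in V$.

Let $a$ belong to the reduced echelon basis of $V$. Then $Da$ lies in $V$ and vanishes in all the pivot positions, so $Da=0$. Thus the components of $a$ lie in the field $K$ of elements annihilated by $\mathcal D$. Write $a=\sum\gamma_je_j$ with integer vectors $e_j$ and with $\gamma_j\in K$ linearly independent over $\mathbb Q$. By the theorem quoted above each $z^{e_j}$ is algebraic over $K$, and so is annihilated by $\mathcal D$. This means that $e_j\in\Lambda$.

If $\tau$ is a field automorphism of $\mathbb C$, let $\Theta^\tau$ be the subspace obtained by applying $\tau$ to all components of the vectors of $\Theta$. It has the same dimension as $\Theta$.

LEMMA 1.2. *If $R(z)\cap F\Theta\neq0$ then $R(z)\cap F\Theta^\tau\neq0$.*

PROOF. Let $V=R(z)\cap F\Theta$ and let $M$ be the smallest subspace of $\mathbb Q^\nu$ with $V\subseteq FM$. Put $\Theta_1=\Theta\cap\mathbb CM$, so that $V=R(z)\cap F\Theta_1$. For $a\in F^\nu$ let $\omega(a)$ be the linear functional $E\mapsto a'(Ez/z)$. The kernel of $\omega$ is $R(z)$.

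Apply Lemma 1.1 to $\Theta_1$, taking for $\mathcal D$ the common null space of the functionals $\omega(\theta)$, $\theta\in\Theta_1$. The minimality of $M$ gives $M\subseteq\mathbb Q\Lambda$. So for $a\in M$ the functional $\omega(a)$ vanishes on $\mathcal D$, and is therefore a linear combination of the $\omega(\theta)$. Since $V\ne0$, it follows that

$$\dim\omega(FM)=\dim\omega(F\Theta_1)<\dim\Theta_1 .$$

But $\Theta_1^\tau$ is contained in $\mathbb CM$ and has the same dimension as $\Theta_1$. Hence $\omega$ is not injective on $F\Theta_1^\tau$.

Call a vector $\xi$ of positive analytic functions on $U$ *free* if no monomial $\xi^e$ with $0\ne e\in\mathbb Z^\nu$ is constant.

THEOREM 1.1. *If $\xi$ is free and $\alpha$ is an irrational real number then $R(\xi)\cap R(\xi^\alpha)=0$.*

PROOF. Let $N$ be the space of $\theta\in\mathbb C^\nu$ for which $\theta'\log\xi$ is constant. Lemma 1.1, with $\mathcal D=\{\partial_1,\dots,\partial_d\}$, gives $R(\xi)\cap FN=0$. Since $\alpha$ is irrational there is an automorphism $\tau$ of $\mathbb C$ with $\tau(\alpha)\ne\alpha$. By Lemma 1.2, applied with $\tau^{-1}$,

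$$R(\xi)\cap FN^\tau=0. \tag{1}$$

Let $a\in R(\xi)\cap R(\xi^\alpha)$. Use Lemma 1.1 again, with the same $\mathcal D$, with $z=(\xi,\xi^\alpha)$ and with $\Theta=\{(-\alpha\theta,\theta)\mid\theta\in\mathbb C^\nu\}$. We get

$$(-\alpha a,a)=\sum c_j(b_j,e_j),$$

where $c_j\in F$ and $b_j,e_j$ are integer vectors with $b_j+\alpha e_j\in N$. Then $b_j+\tau(\alpha)e_j\in N^\tau$, and so

$$(\tau(\alpha)-\alpha)a=\sum c_j\big(b_j+\tau(\alpha)e_j\big)\in FN^\tau .$$

By (1), $a=0$.

THEOREM 1.2. *Let $\xi$ and $\alpha$ be as in Theorem 1.1 and let $\kappa\in F$. Then the functions*

$$\zeta_\mu(s,t)=\xi_\mu(s)^\alpha\,\xi_\mu(t)^{1-\alpha}\qquad(\mu=1,\dots,\nu)$$

*on $U\times U$ are algebraically independent over the field $\mathbb C(\kappa(s))$.*

PROOF. We first show that $F^\nu$ is spanned by the vectors

$$E\xi^\alpha/\xi^\alpha\quad(E\kappa=0),\qquad\qquad E\xi^{1-\alpha}/\xi^{1-\alpha}\quad(E\text{ arbitrary}). \tag{2}$$

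Suppose $a$ is orthogonal to all of them. Then $a\in R(\xi^{1-\alpha})$, and in particular $a'\partial_j\log\xi=0$ for every $j$. Any derivation is the sum of one which annihilates $\kappa$ and a multiple of some $\partial_j$. Hence $a\in R(\xi^\alpha)$. Since $\xi=\xi^\alpha\xi^{1-\alpha}$ we also have $a\in R(\xi)$, and Theorem 1.1 gives $a=0$.

The finite sums $\sum a_i(s)b_i(t)$ with $a_i,b_i\in F$ form a ring isomorphic to $F\otimes_{\mathbb C}F$. Indeed, if such a sum vanishes and the $b_i$ are linearly independent over $\mathbb C$, then all $a_i$ vanish. A derivation of $F$ may therefore be applied to either factor, and then extended to the field of quotients of this ring.

Choose a basis of $F^\nu$ among the vectors (2). Apply the derivations of the first kind to the factor in $s$ and those of the second kind to the factor in $t$. We get $\nu$ derivations $\Delta_j$ which vanish on $\mathbb C(\kappa(s))$. The determinant of the vectors $\Delta_j\zeta/\zeta$ is not zero, since on putting $s=t$ it becomes the determinant of the chosen basis. This proves the independence.

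## 2. Notation and preliminaries

Until Section 5, $p>1$ is irrational and $1/p+1/q=1$. The problem $(P)$ is called *linear* if $f$ and $g$ are affine. When a second problem $(\tilde P)$ appears, it has the same exponent and the same parameter $t$. Its other dimensions are arbitrary, and everything belonging to it carries a tilde.

A *branch* of $(P)$ on $U$ is an analytic function $x(t)$ which is optimal for each $t\in U$, and for which every component of $Sx(t)$ and of $g(x(t))-Bt$ is either identically zero or nowhere zero.

LEMMA 2.1. *If the minimum in $(P)$ is attained for all $t$ in a ball, then $(P)$ has a branch on a smaller ball. If for each $t$ there is an optimal solution with $Sx\ne0$, the branch may be chosen with this property.*

PROOF. The set of pairs $(t,x)$ with $x$ optimal, with or without the condition $Sx\neq0$, is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It therefore has a definable selection $x(t)$, and this is analytic on some ball [7, 8]. Shrink the ball so as to avoid the zeros of those components which do not vanish identically.

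In particular two problems which attain their minima on a ball have branches on a common smaller ball.

Given a branch, put $z=Sx$ and $r=\|z\|_p$, so that $\varphi=f(x)+r$ is analytic. If $r\ne0$ put

$$u_i=(|z_i|/r)^p,\qquad v_i=(\operatorname{sgn}z_i)\,u_i^{1/q},\qquad w_i=v_iz_i=ru_i .$$

Then $v$ is the dual vector of [13], that is, the only vector with $\|v\|_q\leqq1$ and $v'z=r$. Also

$$\sum u_i=1,\qquad \sum w_i=r,\qquad |z_i|=r\,u_i^{1/p}. \tag{3}$$

If $r=0$ put $u=v=w=0$. We call the functions $w_i$ the *shares* of the branch. By (3) they determine the $|z_i|$.

LEMMA 2.2. *For a branch of a linear problem and $s,t\in U$,*

$$\varphi(s)-\varphi(t)-(s-t)'\nabla\varphi(t)=r(s)\sum_i\big[u_i(s)-u_i(s)^{1/p}u_i(t)^{1/q}\big]. \tag{4}$$

PROOF. Let $c'x$ and $Ax$ be the linear parts of $f$ and $g$, and fix $t$. The constraint qualification of [13] holds for affine constraints. So by [13, Theorem 3.1] there are $y\geqq0$ and $\bar v$ with

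$$A'y=c+S'\bar v,\qquad y'[g(x(t))-Bt]=0,\qquad\|\bar v\|_q\leqq1,\qquad\bar v'z(t)=r(t).$$

A constraint with $y_l>0$ is active at $t$, hence on all of $U$. Therefore

$$y'B(s-t)=y'A[x(s)-x(t)]=c'[x(s)-x(t)]+\bar v'z(s)-r(t),$$

which may be written

$$\varphi(s)-\varphi(t)-y'B(s-t)=r(s)-\bar v'z(s).$$

The right side is nonnegative by the Hölder inequality and vanishes at $s=t$. Hence $B'y=\nabla\varphi(t)$. If $r=0$ both sides of (4) are zero. Otherwise $\bar v=v(t)$ and (4) follows from (3).

LEMMA 2.3. *For a branch of any polynomial problem and any derivation $E$,*

$$E\varphi-(\nabla\varphi)'Et=-\sum_{w_i\neq0}w_i\,E(u_i^{1/p})/u_i^{1/p}. \tag{5}$$

PROOF. Let $Z$ be the real Zariski closure of the set of points $(x(t),t)$, and let $G_1,\dots,G_h$ generate its ideal. This ideal is prime, because the analytic functions on $U$ form an integral domain. For $t$ in a dense open subset of $U$ the point $(x(t),t)$ is nonsingular on $Z$. Near such a point $Z$ is a manifold whose tangent space is the common null space of the $\nabla G_j$ [4, Section 3.3].

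The components of $Sx$ and of $g(x)-Bt$ which vanish on the branch vanish on $Z$. The others keep their signs near $(x(t),t)$. Hence nearby points $(x,s)$ of $Z$ satisfy $g(x)\geqq Bs$, and $f(x)+\|Sx\|_p-\varphi(s)$ has a local minimum on $Z$ at $(x(t),t)$. This function is smooth once the vanishing rows of $S$ are deleted. So every tangent vector $(\delta x,\delta t)$ satisfies

$$(\nabla f)'\delta x+v'S\,\delta x=(\nabla\varphi)'\delta t .$$

Applying $E$ to the identities $G_j(x(t),t)=0$ shows that the real and imaginary parts of $(Ex,Et)$, wherever defined, are tangent vectors. Hence, in $F$,

$$E(f(x))+v'Ez=(\nabla\varphi)'Et .$$

By (3), $v'Ez=Er+\sum w_iE(u_i^{1/p})/u_i^{1/p}$. Since $\varphi=f(x)+r$, this gives (5).

We shall express the $u_i$ by monomials as follows. Finitely many positive analytic functions generate a multiplicative group which, taken modulo constants, has no torsion and so has a basis. Thus there is a free vector $\xi$ such that each of the functions has the form $c\,\xi^e$, with a constant $c>0$ and an integer vector $e$.

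## 3. Necessary and sufficient conditions

Given a branch, delete every share which is a constant multiple of $r$, including the zero shares. Then replace each maximal group of shares which are constant multiples of one another by its sum. We call the resulting functions the *reduced shares*. Some such reduction is unavoidable, since a row of $S$ can be split into two proportional rows without changing $\|Sx\|_p$.

THEOREM 3.1. *Let $(P)$ and $(\tilde P)$ be linear problems with branches on $U$. Then $\varphi-\tilde\varphi$ is affine on $U$ if and only if the two branches have the same set of reduced shares.*

PROOF. The difference $\varphi-\tilde\varphi$ is affine if and only if the left side of (4) is the same for both problems.

The $i$'th bracket in (4) vanishes when $u_i$ is constant, and it is multiplied by $c$ when $u_i$ is multiplied by a constant $c>0$. Also the sum of the reduced shares is a constant multiple of $r$. Hence (4) remains true if we let $w_i$ denote the reduced shares, $r$ their sum and $u_i=w_i/r$. We use this notation for the rest of the proof, with $r=0$ if there are no reduced shares. The sufficiency of the condition is now clear.

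Conversely suppose that $\varphi-\tilde\varphi$ is affine. If $r=\tilde r=0$ there is nothing to prove, so let $r\ne0$ and put $\kappa=\tilde r/r$. Write $u_i=c_i\xi^{e_i}$ and $\tilde u_j=\tilde c_j\xi^{\tilde e_j}$ with $\xi$ free. Because the shares are reduced, the $e_i$ are distinct and nonzero, and so are the $\tilde e_j$. Equating the right sides of (4) gives

$$1-\sum c_i\zeta^{e_i}=\kappa(s)\Big(1-\sum\tilde c_j\zeta^{\tilde e_j}\Big),$$

where $\zeta$ is as in Theorem 1.2 with $\alpha=1/p$. By that theorem we may compare coefficients. The constant terms give $\kappa=1$. The remaining terms show that the pairs $(c_i,e_i)$ and $(\tilde c_j,\tilde e_j)$ agree up to order. Hence so do the reduced shares.

To state the consequence for the data, take $f=c'x$, $g=Ax$ and $B=I$. Call a branch on which $Ax(t)=t$ *minimal* if

(i) no $z_i$ is a constant multiple of another $z_j$ or of $r$;

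(ii) the vectors $x(t)$ span $R^n$;

(iii) $Ax=0$ and $Sx=0$ together imply $x=0$.

COROLLARY 3.1. *If two such problems have minimal branches on $U$ and $\varphi=\tilde\varphi$ there, then*

$$\tilde AT=A,\qquad\tilde ST=\Pi S,\qquad T'\tilde c=c$$

*for some invertible matrix $T$ and some signed permutation matrix $\Pi$.*

PROOF. By (i) the shares are already reduced. Theorem 3.1 and (3) give $\tilde z=\Pi z$. By (ii) and (iii) the maps $(A,\Pi S)$ and $(\tilde A,\tilde S)$ are injective and have the same range, namely the span of the vectors $(t,\tilde z(t))$. This gives $T$, with $\tilde x(t)=Tx(t)$. Finally $\tilde c'Tx(t)=\varphi-r=c'x(t)$, and (ii) gives $T'\tilde c=c$.

For polynomial problems the invariant is coarser. It is the tensor $\sum w_i\otimes u_i$, whose second factor is taken multiplicatively and modulo constants. Tensors of this form, which resemble the Dehn invariant of a polyhedron, occur in Cathelineau's work on the infinitesimal dilogarithm [5]. We state the result in coordinates.

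THEOREM 3.2. *Let $(P)$ and $(\tilde P)$ be polynomial problems with branches on $U$. For the nonzero shares write $u_i=c_i\xi^{e_i}$ and $\tilde u_j=\tilde c_j\xi^{\tilde e_j}$ with $\xi$ free. Then $\varphi-\tilde\varphi$ is an algebraic function of $t$ on $U$ if and only if*

$$\sum w_ie_i=\sum\tilde w_j\tilde e_j. \tag{6}$$

PROOF. Let $a$ be the left side of (6) minus the right side, and let $\psi=\varphi-\tilde\varphi$. For every derivation $E$ we have $\sum w_iEu_i/u_i=rE(\sum u_i)=0$, and likewise for $(\tilde P)$. So $a\in R(\xi)$.

Put $E_0=E-\sum(Et_j)\partial_j$. By (5),

$$E_0\psi=-a'(E\xi^{1/p}/\xi^{1/p}).$$

As $E$ ranges over all derivations, $E_0$ ranges over those which vanish on $\mathbb C(t)$. Hence $\psi$ is algebraic if and only if $a\in R(\xi^{1/p})$. By Theorem 1.1 this happens if and only if $a=0$.

## 4. Recovery of the problem

We first recover the optimal $Sx$ from the optimal values.

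THEOREM 4.1. *Let $(P)$ and $(\tilde P)$ be polynomial problems with branches on $U$ and with $\varphi=\tilde\varphi$ there. Suppose $k\geqq2$ and that $w_1,\dots,w_k$ are algebraically independent over $\mathbb C$. Then $\tilde k\geqq k$. If $\tilde k=k$ then $\tilde z=\Pi z$ on $U$ for some signed permutation matrix $\Pi$.*

PROOF. We may treat $w_1,\dots,w_k$ as indeterminates. Put $w_0=r=w_1+\dots+w_k$. Since $k\geqq2$, no two of $w_0,\dots,w_k$ are proportional. By unique factorization no nontrivial monomial in the $u_i=w_i/w_0$ is constant. So the vectors $e_1,\dots,e_k$ in (6) are linearly independent.

If a rational vector $b$ is orthogonal to all the $\tilde e_j$, then (6) gives $\sum(b'e_i)w_i=0$, so $b$ is orthogonal to all the $e_i$. Thus the span of the $\tilde e_j$ contains the $e_i$, and $\tilde k\geqq k$.

Let $\tilde k=k$. Then all $\tilde w_j$ are nonzero, and $\tilde e_j=\sum_iM_{ji}e_i$ for an invertible rational matrix $M$. By (6), $w=M'\tilde w$. So $\tilde w_1,\dots,\tilde w_k$ are independent linear forms in $w$. If $\tilde w_0$ is their sum, no two of $\tilde w_0,\dots,\tilde w_k$ are proportional. Moreover

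$$\tilde w_j/\tilde w_0=\tilde u_j=\text{const}\cdot\prod_i(w_i/w_0)^{M_{ji}} .$$

Raise this to a power which clears the denominators of $M$, and use unique factorization. We find

$$\tilde w_j=\lambda_jw_{\sigma(j)}\qquad(j=0,\dots,k)$$

for a permutation $\sigma$ of $0,\dots,k$ and constants $\lambda_j$. These are positive because the shares are positive.

The relation $\tilde w_0-\tilde w_1-\dots-\tilde w_k=0$ must be a multiple of the only linear relation among the $w_i$, which is $w_0-w_1-\dots-w_k=0$. As $k\geqq2$, comparison of signs gives $\sigma(0)=0$, and then all $\lambda_j$ have a common value $\lambda$. Hence $\tilde u_j=u_{\sigma(j)}$ and $\tilde e_j=e_{\sigma(j)}$, and (6) gives $\lambda=1$. The result follows from (3), the signs of the $z_i$ and $\tilde z_j$ being constant on $U$.

Next we show that the hypothesis of this theorem normally holds. Fix $k\geqq n\geqq2$, $m\geqq1$ and positive integers $\delta_0,\dots,\delta_m$. Take $B=I$, $\deg f\leqq\delta_0$ and $\deg g_l\leqq\delta_l$. "Almost all" refers to Lebesgue measure on the coefficients of $f$, $g$ and $S$.

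LEMMA 4.1. *For almost all $(f,g,S)$, the matrix $S$ has rank $n$, and every branch on which $Sx\ne0$ and $\varphi$ is not affine has the following properties. The functions $w_1,\dots,w_k$ are algebraically independent over $\mathbb C$, and so are $x_1,\dots,x_n$.*

PROOF. The rank condition is clear. Given a branch, let $L$ be the set of active constraints, and let $A$ be the matrix with rows $\nabla g_l(x)'$, $l\in L$. Differentiating $g_L(x(t))=t_L$ gives

$$A\,(\partial x/\partial t_L)=I. \tag{7}$$

So $A$ has independent rows and $|L|\leqq n$. Since $Sx\neq0$ the objective is continuously differentiable near $x$, and there is a unique $y\in R^L$ with

$$\nabla f(x)+S'v=A'y. \tag{8}$$

It is analytic in $t$. By the chain rule $\nabla\varphi$ is $y$, extended by zeros.

If $L$ is empty then $\varphi$ is constant. If $L=\{l\}$ and $\delta_0=\delta_l=1$, then multiplying (8) by $x'$ gives $\varphi=f(0)+y_l(t_l-g_l(0))$. Differentiating this shows that $y_l$ is constant, so $\varphi$ is affine. These two cases are therefore excluded. Fix one of the remaining sets $L$ with $|L|\leqq n$.

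*Three conditions.* Consider any point $(x,y)$ at which no component of $z=Sx$ vanishes, and define $r,u,v$ from $z$ as in Section 2. Put

$$Q=\nabla^2f(x)-\nabla^2y'g_L(x),\qquad D=\operatorname{diag}(v_i/z_i),$$

$$H=Q+(p-1)S'(D-vv'/r)S,\qquad J(X)=\begin{pmatrix}X&A'\\A&0\end{pmatrix}.$$

The matrix $D$ is positive definite, and $(p-1)(D-vv'/r)$ is the Hessian of the $p$ norm at $z$. Since $v=Dz$ and $r=z'Dz$, the Cauchy-Schwarz inequality shows that this Hessian is positive semi-definite with null space spanned by $z$. Along a branch, derivatives in a direction $\dot t$ satisfy

$$H\dot x=A'\dot y,\qquad A\dot x=\dot t_L. \tag{9}$$

For $\beta\in R^k$ the corresponding derivative of $\beta'\log u$ is $p\gamma'S\dot x$, where

$$\gamma_i=\Big(\beta_i-u_i\sum_j\beta_j\Big)\Big/z_i .$$

Call $(x,y)$ *good* if no $z_i$ vanishes and

(a) $J(Q-S'DS)$ is non-singular;

(b) $J(H)$ is non-singular;

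(c) for each nonzero $\beta\in\mathbb Z^k+p^{-1}\mathbb Z^k$ there is a solution $(\dot x,\dot y,\dot t_L)$ of (9) with $\gamma'S\dot x\neq0$.

*Almost all points are good.* Let $\theta$ denote all the data except the vector $c$ of linear coefficients of $f$, which does not enter these conditions. For each pattern of nonzero signs, the triples $(\theta,x,y)$ for which $Sx$ has that pattern form an open set. This set is connected, because its fibres over the connected set $R^n\setminus\{0\}$ are nonempty and convex.

On this set, (a) and (b) require certain analytic functions to be nonzero. Given (b), Cramer's rule shows that (c) requires countably many further analytic vector functions to be nonzero, one for each $\beta$. So it is enough to satisfy each requirement at one point. At a given $x$ we can prescribe $A$ freely and take $Q=0$. When $|L|=1$ we can also take $Q=I$, since then one of the degree bounds concerned is at least $2$.

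For (a) take $Q=0$, $S$ of rank $n$ and $A$ with independent rows. Then $Q-S'DS$ is negative definite and (a) holds.

For (b) and (c) fix $\beta\ne0$. Since $k\geqq2$ we can choose $z$, with the given signs, so that $\gamma\neq0$. Note that $\gamma'z=0$. Choose independent vectors $x,\eta\in R^n$ and a matrix $S$ of rank $n$ with $Sx=z$ and $S\eta=\gamma$.

If $|L|=1$, take $Q=I$ and $A=(H\eta)'$. If $|L|\geqq2$, take $Q=0$. Then $H$ is positive semi-definite with null space spanned by $x$, so $H\eta$ is nonzero and orthogonal to $x$. In this case choose $A$ with independent rows, the first two being $(H\eta)'$ and $x'$.

In both cases $H$ is positive definite on the null space of $A$, so (b) holds. Also (9) has a solution with $\dot x=\eta$, for which $\gamma'S\dot x=\gamma'\gamma\neq0$. Hence almost all $(\theta,x,y)$ are good.

*Almost all problems have only branches with good points.* For $Sx\ne0$ consider the map $(\theta,x,y)\mapsto(\theta,c,t_L)$, where $c$ is determined by (8) and $t_L=g_L(x)$. Its domain and target have the same dimension. It is analytic where no $z_i$ vanishes, so the points there which are not good have an image of measure zero. The rest of the domain is a finite union of manifolds of lower dimension, one for each set of vanishing $z_i$. The map is analytic on each of them, so their images also have measure zero.

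There are finitely many sets $L$. By Fubini's theorem, for almost all data and then almost all $t$, every solution of (8) with $g_L(x)=t_L$ and $Sx\ne0$ is good. For such data every branch under consideration contains a good point.

*A branch with a good point has the stated properties.* On such a branch no $z_i$ vanishes. By (b), (c) and the irrationality of $p$, the vector $(u,u^{1/p})$ is free. Apply Lemma 1.1 to this vector, with $\Theta=\{(-b/p,b)\mid b\in\mathbb C^k\}$ and $\mathcal D=\{\partial_j\}$. It shows that the $k$ functionals

$$E\mapsto E(u_i^{1/p})/u_i^{1/p}-p^{-1}Eu_i/u_i$$

are linearly independent over $F$. They vanish on the $\partial_j$, so they remain independent on the space of derivations with $Et=0$.

Now $u_i=v_iz_i/v'z$ and $u_i^{1/p}=\pm z_i/v'z$ are rational functions of $x$ and $v$. So these functionals are linear functions of $(Ex,Ev)$. Hence the vectors $(Ex,Ey,Ev)$ with $Et=0$ form a space $W$ of dimension at least $k$ over $F$. Applying $E$ to (8) and to $g_L(x)=t_L$ shows that $W$ lies in the space $W^*$ of solutions over $F$ of

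$$Q\,\delta x+S'\delta v=A'\delta y,\qquad A\,\delta x=0 .$$

Map $W^*$ into $F^k$ by $\delta w_i=v_i(S\,\delta x)_i+z_i\,\delta v_i$. If $\delta w=0$ then $\delta v=-DS\,\delta x$, and (a) forces $\delta x$, $\delta y$ and $\delta v$ to vanish. So this map is injective. It follows that $W=W^*$ and that the map is onto. Thus the vectors $Ew$ fill $F^k$, and the $w_i$ are algebraically independent.

Finally $S'$ is onto, so every $\delta x$ with $A\,\delta x=0$ occurs in $W^*=W$. Together with (7) this shows that the vectors $Ex$ span $F^n$. Hence the $x_i$ are algebraically independent.

THEOREM 4.2. (*Uniqueness*) *Let $p>1$ be irrational, $k\geqq n\geqq2$ and $B=I$. For almost all $(f,g,S)$ within given positive degree bounds the following is true. Let $\Omega$ be a ball such that $\varphi$ is affine on no ball in $\Omega$, and such that for each $t\in\Omega$ the problem $(P)$ has an optimal solution with $Sx\ne0$. Let $(\tilde P)$ be a polynomial problem, of any size and degree, whose minimum is attained and equal to $\varphi(t)$ for all $t\in\Omega$. Then:*

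(i) $\tilde k\geqq k$.

(ii) *If $\tilde k=k$ and $\tilde S$ has independent columns, there are a signed permutation matrix $\Pi$ and a matrix $T$ with independent columns such that*

$$\tilde ST=\Pi S,\qquad\tilde f(Tx)=f(x)\quad\text{for all }x\in R^n .$$

*In particular $\tilde n\geqq n$, and $T$ is invertible if $\tilde n=n$.*

(iii) *If in addition $\tilde B=I$, then $\tilde g_l(Tx)=g_l(x)$ for all $x\in R^n$ and for every $l$ which is binding, in the sense that $\varphi$ is strictly increasing in $t_l$ on $\Omega$.*

PROOF. By Lemma 2.1 both problems have branches on a common ball in $\Omega$, with $Sx\ne0$. Lemma 4.1 and Theorem 4.1 give (i). When $\tilde k=k$ they also give $\tilde S\tilde x(t)=\Pi Sx(t)$.

The $x_i$ are algebraically independent, so the vectors $x(t)$ span $R^n$ and the range of $\tilde S$ contains that of $\Pi S$. Hence $\tilde ST=\Pi S$ for a unique $T$, which has rank $n$, and $\tilde x(t)=Tx(t)$. Therefore

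$$\tilde f(Tx(t))=\varphi(t)-r(t)=f(x(t)).$$

By algebraic independence this is an identity of polynomials, which proves (ii).

A binding constraint is active at every optimal solution of either problem. Otherwise that solution would remain feasible after a small increase of $t_l$, and $\varphi$ would not increase. So $\tilde g_l(Tx(t))=t_l=g_l(x(t))$, and (iii) follows in the same way.

Finitely many optimal values are enough. The argument is a dimension count of the kind used by Sontag [18].

COROLLARY 4.1. *Let $(P)$ and $\Omega$ be as in Theorem 4.2. Let $(\tilde P)$ range over problems of fixed dimensions and degree bounds, with $N$ coefficients in all. For almost every choice of $N+1$ points of $\Omega$, conclusions* (i)–(iii) *hold for every such $(\tilde P)$ whose minimum is attained and equal to $\varphi$ at these points.*

PROOF. For each $(\tilde P)$ let $Y$ be the set of $t\in\Omega$ at which its minimum is attained and equals $\varphi(t)$. If $Y$ contains a ball, Theorem 4.2 applies on that ball. Otherwise $Y$, being definable, has dimension at most $m-1$. The union of the sets $Y^{N+1}$ over all problems of this second kind is definable, and by [8] its dimension is at most

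$$N+(N+1)(m-1)<(N+1)m .$$

So it has measure zero in $\Omega^{N+1}$.

Unlike Theorem 3.1, Theorem 4.1 needs a bound on $\tilde k$ in order to recover $Sx$. Add variables $\lambda\geqq0$ and $X_{ij}$ with $2\lambda X_{ij}=z_iz_j$, where $z=Sx$, and replace $\|z\|_p$ in the objective by $\lambda/2+\|X\|_p$, the norm being taken over all $k^2$ entries. For $\lambda>0$ this expression equals $\lambda/2+\|z\|_p^2/2\lambda$, and its least value is $\|z\|_p$. So $\varphi$ is unchanged, but the norm is now applied to the quantities $z_iz_j/2r$.

## 5. Rational exponents

THEOREM 5.1. *Fix the dimensions and degree bounds of both $(P)$ and $(\tilde P)$. There is a finite set of rational numbers such that, for these dimensions and degrees, Theorem 4.2 holds for every $p>1$ outside this set.*

PROOF. Consider the set of $(p,f,g,S)$ for which some ball $\Omega$ and some $(\tilde P)$ satisfy the hypotheses of Theorem 4.2, apart from irrationality, but violate one of its conclusions. All the conditions involved are first order statements in the real exponential field, with $p$ as a variable. So this set is definable.

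The exponents $p$ for which its section has nonempty interior form a definable subset of the line, hence a finite union of points and intervals [8]. By Theorem 4.2 this subset contains no irrational number, so it is a finite set of rationals. For any other $p$ the section is definable with empty interior, and therefore has measure zero.

The proof does not identify the exceptional exponents. Without bounds on $(\tilde P)$ every rational exponent is exceptional. For if $p=a/b$, we may replace $\|Sx\|_p$ in the objective by $\rho^b$ and add the polynomial constraints

$$\rho\geqq0,\qquad\sigma_i\geqq0,\qquad-\sigma_i^b\leqq(Sx)_i\leqq\sigma_i^b,\qquad\sum\sigma_i^a\leqq\rho^a .$$

This removes the norm without changing $\varphi$. So conclusion (i) of Theorem 4.2 holds exactly for irrational $p$.

Theorem 3.1 fails for every integer $p\geqq2$. Let the constraints force $x=t\in R^2$, with $t>0$, and let $S$ have $p+2$ positive rows, no two proportional. Then $\varphi^p=\sum(St)_i^p$ lies in the space of binary forms of degree $p$, which has dimension $p+1$. By Carathéodory's theorem one row can be dropped after the others are rescaled, and this changes the number of reduced shares. We do not decide whether Theorem 3.1 holds for the remaining rational exponents.

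We close with the quadratic problem of [12]. As observed in [13], when $p=2$ the norm term can always be written with a square matrix, since only $S'S$ matters. So $p=2$ is exceptional in Theorem 5.1 whenever $k>n$ and this square formulation is admitted as $(\tilde P)$, unless the hypotheses on $\Omega$ hold only for a null set of data. Theorem 4.2 shows that for irrational $p$ and almost all data no such reduction of the number of rows is possible, even with additional variables and polynomial constraints, and even if only the optimal values on $\Omega$ are to be preserved.
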